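# A short proof of exactness for a penalty method in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Loxton, Teo, Wu and Yu studied a penalty function for nonlinear semi-infinite programs that involves an auxiliary variable and two exponents $\alpha\ge\beta$. They proved that, as the penalty parameter tends to infinity, its local minimizers eventually yield local solutions of the original problem, provided that the penalty values stay bounded and every limit point satisfies three regularity conditions. We give a short, self-contained proof of this theorem in its full generality, based on a single directional derivative. The same calculation shows that the third regularity condition, which bounds pointwise constraint violations by integral ones, can be omitted when $\alpha\ge2\beta$. An example shows that it cannot in general be omitted when $\alpha<2\beta$.

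*Keywords:* Exact penalty function, Semi-infinite programming, Constraint qualification, Descent direction

## 1. Introduction

This paper concerns the semi-infinite program

$$
\begin{aligned}
\text{minimize}\quad & f(\mathbf x)\\
\text{subject to}\quad & \varphi_i(\mathbf x,\omega)\le0,\quad \omega\in\Omega_i,\quad i\in\mathcal C,\\
& g_i(\mathbf x)\le0,\quad i\in\mathcal I,\\
& h_i(\mathbf x)=0,\quad i\in\mathcal E,\\
& a_j\le x_j\le b_j,\quad j=1,\dots,n,
\end{aligned}
$$

which we call Problem (P). The index sets $\mathcal C$, $\mathcal I$ and $\mathcal E$ are finite and possibly empty, each $\Omega_i$ is a compact interval of positive length, and $a_j<b_j$. The functions $f,g_i,h_i:\mathbb R^n\to\mathbb R$ and $\varphi_i:\mathbb R^n\times\Omega_i\to\mathbb R$ are continuously differentiable.

One way to handle the infinitely many constraints is to integrate their violations, as Teo and Goh did in [8]. Yu et al. [10, 11] placed such an integral in a penalty function of the type introduced by Huyer and Neumaier [6], in which an auxiliary variable controls the weight on the violation. Lin et al. [7] then simplified this function and allowed all the constraints of Problem (P). Their main result [7, Theorem 4], restated as Theorem 1 below, says that under boundedness and regularity assumptions, local minimizers of the penalty function solve Problem (P) locally once the penalty parameter is large.

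The proof in [7] is long for two reasons:

(i) It relies on four lemmas and a separate feasibility theorem, which begin by solving the minimization problem in the auxiliary variable explicitly.

(ii) It normalizes the constraint violations and the gradient of the violation function, extracts limits of these and of several integrals, and shows block by block that a unit vector vanishes. This requires Hölder's inequality, an almost everywhere convergent subsequence and the dominated convergence theorem.

Dolgopolik has given simpler arguments for related statements. In [2], he proved under metric subregularity that a given local solution of the constrained problem yields a local minimizer of the penalty function, and he also treated global minimizers. In [3], he reduced these two properties to their counterparts for a nonsmooth penalty function. Theorem 1 asks for something different, since it must exclude infeasible *local* minimizers. The closest work in this respect is [4], which develops general conditions for a parametric penalty function to have no infeasible stationary points, using the rate of steepest descent in metric spaces, and also studies Huyer–Neumaier functions. To apply such a criterion to Theorem 1, one must still derive its hypotheses from those of [7].

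Our aim is to prove Theorem 1 directly. We exhibit one admissible direction that changes the decision vector and the auxiliary variable together. The derivative of the penalty function in this direction is nonnegative at a local minimizer, and this inequality bounds the penalty parameter. The proof needs no formula for the optimal auxiliary variable, none of the constructions in (ii), and no result on metric regularity or multipliers.

Several ingredients have precedents. The opening argument by contradiction is that of [6, 7], and a short compactness argument takes the place of [7, Lemma 4]. Adjusting a Mangasarian–Fromovitz direction so that it also reduces equality violations is a classical device; see Han and Mangasarian [5]. A completion of the square like our last step appears in [2, Theorem 3]. What shortens the proof is the joint direction, scaled by the largest constraint violation so that all constraints can be estimated by the same pointwise inequality.

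## 2. The Penalty Function for Problem (P)

Write $s_+=\max\{s,0\}$ and $\mathcal X=\prod_{j=1}^n[a_j,b_j]$, and let $\nabla$ denote the gradient with respect to $\mathbf x$. As in [7], put

$$
G(\mathbf x)=\sum_{i\in\mathcal E}h_i(\mathbf x)^2+\sum_{i\in\mathcal I}g_i(\mathbf x)_+^2+\sum_{i\in\mathcal C}\int_{\Omega_i}\varphi_i(\mathbf x,\omega)_+^2\,d\omega. \tag{1}
$$

The feasible points of Problem (P) are the zeros of $G$ in $\mathcal X$. Since $s\mapsto s_+^2$ is continuously differentiable, so is $G$, with

$$
\tfrac12\nabla G=\sum_{i\in\mathcal E}h_i\nabla h_i+\sum_{i\in\mathcal I}(g_i)_+\nabla g_i+\sum_{i\in\mathcal C}\int_{\Omega_i}(\varphi_i)_+\nabla\varphi_i\,d\omega. \tag{2}
$$

We also need the *largest violation* $r(\mathbf x)$, defined as the maximum of $0$ and all the numbers $|h_i(\mathbf x)|$, $g_i(\mathbf x)$ and $\varphi_i(\mathbf x,\omega)$, $\omega\in\Omega_i$.

Fix positive constants $\alpha$, $\beta$ and $\bar\epsilon$. For a penalty parameter $\sigma>0$, the penalty function of [7] is

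$$
F_\sigma(\mathbf x,\epsilon)=
\begin{cases}
f(\mathbf x)+\epsilon^{-\alpha}G(\mathbf x)+\sigma\epsilon^\beta, & \text{if } \epsilon>0,\\
f(\mathbf x), & \text{if } \epsilon=0,\ G(\mathbf x)=0,\\
\infty, & \text{if } \epsilon=0,\ G(\mathbf x)>0.
\end{cases}
$$

Problem $(\mathrm P_\sigma)$ is to minimize $F_\sigma$ over $\mathcal X\times[0,\bar\epsilon]$.

## 3. Convergence Results

The regularity conditions of [7] at a point $\mathbf x^*\in\mathcal X$ are as follows.

**(A1)** The gradients $\nabla h_i(\mathbf x^*)$, $i\in\mathcal E$, are linearly independent.

**(A2)** For some $\mathbf p\in\mathbb R^n$ and some $\vartheta_1,\vartheta_2<0$,

$$
\begin{aligned}
&\mathbf p^\top\nabla h_i(\mathbf x^*)=0 &&\text{for all } i\in\mathcal E,\\
&\mathbf p^\top\nabla g_i(\mathbf x^*)<0 &&\text{whenever } g_i(\mathbf x^*)=0,\\
&\mathbf p^\top\nabla\varphi_i(\mathbf x^*,\omega)<\vartheta_1 &&\text{whenever } \varphi_i(\mathbf x^*,\omega)\ge\vartheta_2,
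\end{aligned}
$$

and moreover $p_j>0$ if $x_j^*=a_j$, and $p_j<0$ if $x_j^*=b_j$.

**(A3)** For some $L>0$ and all $\mathbf x\in\mathcal X$ in a neighborhood of $\mathbf x^*$,

$$
\varphi_i(\mathbf x,\omega)_+^2\le L\int_{\Omega_i}\varphi_i(\mathbf x,\eta)_+^2\,d\eta,\qquad \omega\in\Omega_i,\quad i\in\mathcal C.
$$

The first result is [7, Theorem 4]. That paper also assumes that $\beta\ge1$ and that the penalty parameters increase, but we need neither assumption.

**Theorem 1.** *Let $\alpha\ge\beta>0$ and $\sigma_k\to\infty$. For each $k$, let $(\mathbf x^k,\epsilon_k)$ be a local solution of Problem $(\mathrm P_{\sigma_k})$. Assume that the values $F_{\sigma_k}(\mathbf x^k,\epsilon_k)$ are bounded and that (A1)–(A3) hold at every limit point of $\{\mathbf x^k\}$. Then, for all large $k$, we have $\epsilon_k=0$ and $\mathbf x^k$ is a local solution of Problem (P).*

The proof also gives the following variant.

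**Theorem 2.** *If $\alpha\ge2\beta>0$, then Theorem 1 remains true with (A3) deleted from its hypotheses.*

Theorem 2 is related to the use of lower-order integral penalties by Yang et al. [9]. Indeed, for large $\sigma$, minimizing $F_\sigma$ over $\epsilon$ leaves $f$ plus a multiple of $G^{\beta/(\alpha+\beta)}$ (see [7, equation (10)]), and $\alpha\ge2\beta$ means that this exponent is at most $1/3$. We will not use this formula.

## 4. Proof of Theorem 1

### 4.1. Preliminaries

If $\epsilon_k=0$, then $\mathbf x^k$ is feasible, because its penalty value is finite. It is then a local solution of Problem (P), because $F_{\sigma_k}(\cdot,0)=f$ on the feasible set. So it suffices to show that $\epsilon_k=0$ for all large $k$.

Suppose not. Pass to a subsequence along which $\epsilon_k>0$, $\mathbf x^k\to\mathbf x^*\in\mathcal X$, and no $h_i(\mathbf x^k)$ changes sign. Replacing $h_i$ by $-h_i$ affects neither $G$, $r$ nor the hypotheses, so we may assume that

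$$
h_i(\mathbf x^k)\ge0\qquad\text{for all } k \text{ and all } i\in\mathcal E. \tag{3}
$$

Since $f$ is bounded on $\mathcal X$, the nonnegative terms $\sigma_k\epsilon_k^\beta$ and $\epsilon_k^{-\alpha}G(\mathbf x^k)$ are both bounded. The first bound gives $\epsilon_k\to0$, and the second then gives $G(\mathbf x^k)\to0$. Hence $\mathbf x^*$ is feasible.

### 4.2. Definition of $\mathbf d$

By a *constraint* $c$ we mean any one of the functions $h_i$, $g_i$ or $\varphi_i(\cdot,\omega)$. By (A1), there is a vector $\mathbf q$ with $\mathbf q^\top\nabla h_i(\mathbf x^*)=-2$ for all $i\in\mathcal E$. Put $\mathbf d=\mathbf q+t\mathbf p$. The numbers $\mathbf q^\top\nabla c(\mathbf x^*)$ are bounded uniformly in $c$, so by (A2) we can fix $t$ so large that

$$
\mathbf d^\top\nabla c(\mathbf x^*)\le-2\qquad\text{for every constraint } c \text{ with } c(\mathbf x^*)=0, \tag{4}
$$

and also $d_j>0$ if $x_j^*=a_j$, and $d_j<0$ if $x_j^*=b_j$.

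For all large $k$, it follows that

$$
\mathbf d^\top\nabla c(\mathbf x^k)\le-1\qquad\text{for every constraint } c \text{ with } c(\mathbf x^k)\ge0. \tag{5}
$$

Otherwise (5) would fail along a subsequence for a fixed $h_i$, for a fixed $g_i$, or for $\varphi_i(\cdot,\omega_k)$ with $i$ fixed and $\omega_k$ convergent. In the limit we would obtain a constraint $c$ with $c(\mathbf x^*)\ge0$ and $\mathbf d^\top\nabla c(\mathbf x^*)\ge-1$. As $\mathbf x^*$ is feasible, this contradicts (4).

Let $r_k=r(\mathbf x^k)$. Since $c(\mathbf x^k)_+\le r_k$, inequality (5) gives, for every constraint $c$,

$$
r_k\,c(\mathbf x^k)_+\,\mathbf d^\top\nabla c(\mathbf x^k)\le-c(\mathbf x^k)_+^2 .
$$

Summing and integrating over the constraints, and using (1)–(3), we obtain

$$
r_k\,\mathbf d^\top\nabla G(\mathbf x^k)\le-2G(\mathbf x^k). \tag{6}
$$

### 4.3. A Contradiction

For large $k$, every bound $a_j$ or $b_j$ attained by $\mathbf x^k$ is also attained by $\mathbf x^*$. Thus a sufficiently short step from $(\mathbf x^k,\epsilon_k)$ in the direction

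$$
\big(r_k\mathbf d,\ -\epsilon_k/\alpha\big)
$$

stays in $\mathcal X\times(0,\bar\epsilon]$. By local minimality, the derivative of $F_{\sigma_k}$ in this direction is nonnegative:

$$
0\le r_k\mathbf d^\top\nabla f(\mathbf x^k)+\epsilon_k^{-\alpha}\Big[r_k\mathbf d^\top\nabla G(\mathbf x^k)+G(\mathbf x^k)\Big]-\frac\beta\alpha\,\sigma_k\epsilon_k^\beta .
$$

Let $K>0$ be an upper bound for $\mathbf d^\top\nabla f$ on $\mathcal X$. Then (6) yields

$$
\frac\beta\alpha\,\sigma_k\epsilon_k^\beta\le Kr_k-\epsilon_k^{-\alpha}G(\mathbf x^k). \tag{7}
$$

We may take $L\ge1$ in (A3), so that $r_k^2\le LG(\mathbf x^k)$ for large $k$. Completing the square gives

$$
\frac\beta\alpha\,\sigma_k\epsilon_k^\beta\le Kr_k-\frac{r_k^2}{L\epsilon_k^\alpha}\le\frac{K^2L}{4}\,\epsilon_k^\alpha .
$$

Since $\alpha\ge\beta$ and $0<\epsilon_k\le\bar\epsilon$, the sequence $\{\sigma_k\}$ is bounded. This contradicts $\sigma_k\to\infty$. $\square$

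## 5. Proof of Theorem 2

The argument up to and including (7) did not use (A3). We replace (A3) by an estimate that always holds. Choose $\Lambda>0$ such that $r\le\Lambda$ on $\mathcal X$ and, for each $i\in\mathcal C$, both $r\le\Lambda|\Omega_i|$ on $\mathcal X$ and $|\partial\varphi_i/\partial\omega|\le\Lambda$ on $\mathcal X\times\Omega_i$. We claim that

$$
r(\mathbf x)^3\le8\Lambda\,G(\mathbf x),\qquad\mathbf x\in\mathcal X. \tag{8}
$$

Let $r=r(\mathbf x)>0$. If $r$ equals some $|h_i(\mathbf x)|$ or $g_i(\mathbf x)$, then $G(\mathbf x)\ge r^2\ge r^3/\Lambda$. Otherwise $r=\varphi_i(\mathbf x,\omega_0)$ for some $i$ and $\omega_0$. Since $r/(2\Lambda)\le|\Omega_i|/2$, there is a subinterval of $\Omega_i$ of length $r/(2\Lambda)$ with endpoint $\omega_0$. On this subinterval $\varphi_i(\mathbf x,\cdot)\ge r/2$, so $G(\mathbf x)\ge r^3/(8\Lambda)$. This proves (8).

The left side of (7) is positive, so $r_k>0$ and $G(\mathbf x^k)\le Kr_k\epsilon_k^\alpha$. By (8), $r_k^2\le8\Lambda K\epsilon_k^\alpha$. Using (7) once more,

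$$
\frac\beta\alpha\,\sigma_k\epsilon_k^\beta\le Kr_k\le K\sqrt{8\Lambda K}\;\epsilon_k^{\alpha/2}.
$$

Since $\alpha/2\ge\beta$, the sequence $\{\sigma_k\}$ is again bounded, a contradiction. $\square$

## 6. An Example

The restriction $\alpha\ge2\beta$ in Theorem 2 cannot be relaxed. The reason is the familiar weakness of integral penalties, namely that the set on which a constraint is violated can shrink together with the violation (see Conn and Gould [1]). Consider the problem

$$
\text{minimize } -x\quad\text{subject to}\quad x-\omega\le0,\ \ \omega\in[0,1],\qquad -1\le x\le1 .
$$

Its feasible set is $[-1,0]$, and $r(x)=x_+$ and $G(x)=x_+^3/3$. At $x^*=0$, condition (A1) is vacuous and (A2) holds with $p=-1$ and $\vartheta_1=\vartheta_2=-1/2$. Condition (A3) fails there, since $r(x)^2/G(x)=3/x$ for $x>0$.

Let $0<\alpha<2\beta$. For every $\sigma>0$ and all sufficiently small $\epsilon>0$,

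$$
F_\sigma(\epsilon^{\alpha/2},\epsilon)=-\tfrac23\,\epsilon^{\alpha/2}+\sigma\epsilon^\beta<0 .
$$

The function $F_\sigma$ is lower semicontinuous on a compact set, so it has a global minimizer $(x_\sigma,\epsilon_\sigma)$. Because $F_\sigma(x,\epsilon)\ge-x$, the minimum value lies in $[-1,0)$ and $x_\sigma>0$. In particular $\epsilon_\sigma>0$.

By the last paragraph of Section 4.1, every limit point of $x_\sigma$ as $\sigma\to\infty$ is feasible, so $x_\sigma\to0$. Thus the penalty values are bounded and (A1) and (A2) hold at the only limit point, yet no $x_\sigma$ is feasible.

## 7. Conclusion

The exactness theorem of Lin et al. follows from inequality (7), which comes from the first-order optimality condition in one explicit direction. Conditions (A1) and (A2) supply the direction, and (A3) serves only to compare the largest violation with $G$. When $\alpha\ge2\beta$, the smoothness of the constraints already provides an adequate comparison, and this range of exponents is the largest for which (A3) can always be omitted.
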